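# A Sum Rule Limits the Diversity of Timescales in the Mean-Field Theory of Reciprocal Neural Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree heterogeneity combined with reciprocal connectivity has been proposed as the origin of diverse single-neuron timescales. We determine how much diversity this mechanism can generate within its dynamical mean-field theory. Let $\gamma$ be the correlation of reciprocal weights, and $r$ the ratio between a neuron's self-feedback and its fluctuating input. For every degree distribution and gain, the population mean of $r^2$ is at most $\gamma^2$. Stationary states obey the stronger inequality $\mathbb E r^2\le|\gamma|\,\mathbb E r$. For tanh units and $\gamma>0$, this inequality characterizes the closure of the attainable distributions of $r$. When $\gamma$, responses and correlations are nonnegative, and input and initial variances scale with degree, three limits follow. Normalized power spectra lie within root-mean-square total variation distance $\gamma$ of one common spectrum. The logarithm of the integral timescale has standard deviation at most $4\gamma$. The fraction of neurons with autocorrelation half-width at least $T$ is $O(\gamma^2q)$, where $q$ is the share of the baseline variance that survives averaging over a time $T$. Externally driven networks attain the first two limits up to constants and the third up to a factor $\ln T$. In stationary directed networks, the feedback ratio is bounded in terms of the out-degree, whatever the in-degree.

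## I. INTRODUCTION

Neurons in the same circuit fluctuate on widely different timescales [2,3]. Recurrent networks reproduce this diversity when their units have heterogeneous self-couplings [4]. Partially symmetric weights supply an effective self-coupling and slow down the dynamics, but in a homogeneous network they act equally on all neurons [5,6].

Zenari et al. [1] combined partial symmetry with a broad degree distribution. In their heterogeneous dynamical mean-field theory (hDMFT), the self-coupling is proportional to the degree, so hubs become bistable and slow. In their simulations, the coefficient of variation of the timescales grows with both reciprocity and degree heterogeneity. This raises the question of whether a suitable degree distribution could turn weak reciprocity into any desired diversity.

Here, we show that it cannot. The signal that a neuron receives back from the network is part of the activity of other neurons, and is therefore limited by their fluctuations. This gives a sum rule that depends only on $\gamma$. It needs no approximation of the memory kernel, and its basic form holds in chaotic, multistable and aging regimes. We derive limits on spectra and timescales from it, and construct networks that approach them. All results concern the mean-field equations, whose derivation we take as given.

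## II. MODEL

### A. Heterogeneous mean-field equations

The network of Ref. [1] obeys $\dot x_i=-x_i+\sum_jW_{ij}\phi(x_j)+I_i$. Each pair is connected with probability $k_ik_j/(NK)$, where $K$ is the mean degree. The weights have zero mean, variance $g^2/K$ and reciprocal correlation $\gamma\in[-1,1]$.

We write $\kappa=k/K$ and $\phi_k=\phi(x_k)$. Averages over neurons are denoted by $\mathbb E$, fractions of neurons by $\Pr$, and averages over the effective noise by $\langle\cdot\rangle$. The hDMFT reads

$$(\partial_t+1)x_k(t)=\sqrt\kappa\,\xi(t)+\gamma g^2\kappa\int_0^tG(t,s)\phi_k(s)\,ds,\tag{1}$$

$$C_\xi(t,s)=g^2\,\mathbb E\big[\kappa\langle\phi_k(t)\phi_k(s)\rangle\big]+C_I(t,s),\qquad G=\mathbb E[\kappa G_k].\tag{2}$$

Here $\xi$ is a centered Gaussian process with covariance $C_\xi$, and $G_k(t,s)=\langle\delta\phi_k(t)/\delta h(s)\rangle$ is the response to a current $h$ added to Eq. (1). We allow a Gaussian external input with continuous covariance $\kappa C_I$. Spontaneous activity corresponds to $C_I=0$.

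The initial condition is $x_k(0)=\sqrt\kappa\,\zeta$, with $\zeta$ centered Gaussian and independent of $\xi$. The function $\phi$ is smooth and Lipschitz. If there are infinitely many degrees, the sums in Eq. (2) must converge absolutely and locally uniformly. We use the same $\xi$ and $\zeta$ for all degrees, which changes no single-neuron statistic.

For any $z$ in the closed linear span of $\zeta$ and $\xi$, Gaussian integration by parts gives

$$\langle\phi_k(t)z\rangle=\sqrt\kappa\Big[G_k(t,0)\langle\zeta z\rangle+\int_0^tG_k(t,s)\langle\xi(s)z\rangle\,ds\Big].\tag{3}$$

A *stationary solution* consists of jointly stationary, mean-square continuous processes satisfying Eqs. (1)–(3), with integrals starting at $-\infty$ and no $\zeta$ term. Its kernels depend on $t-s$ and satisfy $\mathbb E[\kappa\int|G_k|]<\infty$.

A solution of either kind is *positive* if $\gamma\ge0$, $G_k\ge0$ and $C_\xi\ge0$ pointwise. This is automatic in the setting of main interest.

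**Lemma 1** (Appendix A). *Let $\phi=\tanh$ and let there be finitely many degrees. Equations (1)–(2) have a solution on every finite time interval. If $\gamma\ge0$ and $C_I\ge0$ pointwise, every such solution is positive.*

Let $L$ be the membrane filter, with causal kernel $e^{-(t-s)}$. The rescaled activity $X_k=x_k/\sqrt\kappa$ splits as

$$X_k=y+Lb_k,\qquad y=\zeta e^{-t}+L\xi,\qquad b_k(t)=\gamma g^2\sqrt\kappa\int G(t,s)\phi_k(s)\,ds.\tag{4}$$

We call $b_k$ the *self-feedback* and $y$ the *baseline*. For tanh units, $y$ is the rescaled activity in the limit of low degree. We assume that $y$ is not identically zero.

### B. Measures of single-neuron timescales

In a stationary state, set $(u,v)=\langle u(0)v(0)\rangle$. Otherwise, fix any bounded recording interval, set all signals to zero outside it, and let $(u,v)=\int\langle u(t)v(t)\rangle dt$. In both cases write $|u|^2=(u,u)$.

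The normalized autocorrelation of neuron $k$ is $\rho_k(\tau)=(X_k,X_k(\cdot+\tau))/|X_k|^2$. It is the Fourier transform of a probability measure $\nu_k$, the normalized power spectrum. We use

$$\tau_k=\inf\{\tau>0:\rho_k(\tau)\le\tfrac12\},\qquad\theta_k(T)=\int_0^T\Big(1-\frac\tau T\Big)\rho_k(\tau)\,d\tau,\qquad q_k(T)=\frac{2\theta_k(T)}T.$$

The first is the half-width used in Ref. [1]. The second is the integral timescale with cutoff $T$. The third is the share of the variance that survives a moving average of length $T$. The same quantities for the baseline are written $\rho_y$, $\nu_y$ and $q(T)$.

## III. A SUM RULE FOR THE SELF-FEEDBACK

For a finite signed measure $f$ on the time axis, write $u(f)=\int u\,df$. This can select one instant, a time average or a frequency band. When $\langle\xi(f)^2\rangle>0$, define the feedback ratio

$$r_k(f)=\sqrt{\langle b_k(f)^2\rangle/\langle\xi(f)^2\rangle}.$$

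It compares the two terms on the right of Eq. (1).

**Theorem 1** (Appendix B). *For every solution and every $f$,*

$$\mathbb E\,r_k(f)^2\le\gamma^2.\tag{5}$$

*For every stationary solution,*

$$\mathbb E\,r_k(f)^2\le|\gamma|\,\mathbb E\,r_k(f),\tag{6}$$

*and there is a linear filter $b_*$ of $\xi$, common to all degrees, such that*

$$\mathbb E\big\langle(b_k(f)-b_*(f))^2\big\rangle\le\frac{\gamma^2}4\langle\xi(f)^2\rangle.\tag{7}$$

Neither the gain nor the degree distribution appears in these bounds. Equation (6) is equivalent to $\mathbb E(r_k-|\gamma|/2)^2\le\gamma^2/4$. Hence, in a stationary state, at most a fraction $\gamma^2/(2-|\gamma|)^2$ of the neurons receive a self-feedback as large as their fluctuating input.

In spontaneous activity, the only loss in the proof of Eq. (7) is the estimate $|m|^2(1-|m|^2)\le1/4$, where $m(\omega)=g\hat G(\omega)$. The chaotic solution computed in Ref. [1], with $g=3$ and $\gamma=0.1$, has $\hat G(0)\simeq0.27$. At zero frequency it therefore already reaches about 90% of the limit.

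## IV. LIMITS ON THE DIVERSITY OF TIMESCALES

Let $d(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$ be the total variation distance. Two normalized autocorrelations differ by at most $2d$ at every lag.

**Theorem 2** (Appendix C). *Consider a positive solution. Set $\Delta=\gamma/2$ in a stationary state and $\Delta=\gamma$ in a finite recording. For every $T>0$:*

*(a) There is a spectrum $\nu_*$ such that $\mathbb E\,d(\nu_k,\nu_*)^2\le\Delta^2$.*

*(b) The integral timescales satisfy*

$$\operatorname{std}\big(\ln\theta_k(T)\big)\le4\Delta,\qquad\mathbb E[\theta_k(T)]\;\mathbb E[1/\theta_k(T)]\le(1+\gamma)^4.$$

*(c) If $q=q(T)<1/9$, the half-widths satisfy*

$$\Pr(\tau_k\ge T)\le\frac{\Delta^2q}{(1-3\sqrt q)^2}.\tag{8}$$

*Moreover, $q\le(1+\gamma)^2/\mathbb E[1/q_k(T)]$.*

Part (b) excludes integral timescales that are spread evenly over many decades. Part (c) says that slow neurons leave a trace in the rest of the population: if a fraction $p$ is slow, the baseline has a slow share of order at least $p/\gamma^2$. In particular, a stationary baseline with integrable autocorrelation forces $\Pr(\tau_k\ge T)=O(1/T)$.

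Extreme degree heterogeneity does not approach these limits. It removes the spectral diversity.

**Corollary** (Appendix C). *For a positive stationary solution with $\phi=\tanh$,*

$$\mathbb E\,d(\nu_k,\nu_y)^2\le2\gamma^2\,\mathbb E\min(1,4g^2\kappa^2).\tag{9}$$

For lognormal degrees of width $\sigma$, the right side is at most $2\gamma^2\sqrt{2g}\,e^{-\sigma^2/8}$. At fixed gain, spectral diversity thus vanishes both at $\sigma=0$ and as $\sigma\to\infty$. This bound becomes effective only at widths far above the cortical value $\sigma\simeq0.7$.

## V. NETWORKS THAT APPROACH THE LIMITS

In this section $\phi=\tanh$ and $0<\gamma\le1$. The constants $c,C>0$ are absolute, and $r_k$ denotes the ratio at a single instant.

**Theorem 3** (Appendix D). *Allow all gains, degree distributions and external inputs.*

*(a) The weak closure of the distributions of $r_k$ in stationary solutions is exactly the set of laws on $[0,\infty)$ with $\mathbb E r^2\le\gamma\,\mathbb E r<\infty$. Positive solutions with weak input suffice to approach each of them.*

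*(b) There are a positive stationary solution with two degrees and a time $T$ such that $\operatorname{std}(\ln\theta_k(T))\ge c\gamma$, and $\mathbb E\,d(\nu_k,\nu)^2\ge c\gamma^2$ for every spectrum $\nu$.*

Part (a) shows that Eq. (6) is the only constraint on the feedback ratios. In the construction, equality in Eq. (6) is precisely the condition found in Ref. [1] for the instability of the silent state. A stationary chaotic state therefore cannot produce a distribution of ratios beyond those available in nearly linear networks.

The tail bound is approached by the bistable hubs of Ref. [1], without any slow input.

**Theorem 4** (Appendix E). *There is a fixed small gain $g$ with the following property. Take $C_I(t,s)=g^2e^{-|t-s|}$ and $\langle\zeta^2\rangle=g^2$, and record on $[0,4T]$. For every sufficiently large $T$ there is a distribution with two degrees for which every solution satisfies*

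$$q(T)\le\frac CT,\qquad\Pr(\tau_k\ge T)\ge\frac{c\gamma^2}{T\ln T},\qquad\mathrm{CV}(\tau)^2\ge\frac{c\gamma^2T}{\ln T}.$$

Equation (8) is therefore optimal up to a factor of order $\ln T$. The example also shows that the coefficient of variation $\mathrm{CV}(\tau)$ can be arbitrarily large at any $\gamma>0$, while all but a vanishing fraction of the neurons share one timescale.

## VI. DIRECTED AND STRUCTURED CONNECTIVITY

The sum rule does not depend on the configuration model. Consider finitely many populations with fractions $p_a$. For $i$ in population $a$ and $j$ in population $b$, let

$$N\operatorname{Var}W_{ij}=S_{ab},\qquad N\operatorname{Cov}(W_{ij},W_{ji})=V_{ab},\qquad|V_{ab}|\le|\gamma|\sqrt{S_{ab}S_{ba}}.$$

The stationary mean-field equations are

$$(\partial_t+1)x_a=\xi_a+\sum_bp_bV_{ab}\,G_b*\phi_a,\qquad D_a=\sum_bp_bS_{ab}C_b+J_a.\tag{10}$$

This form of the memory term is standard, and Ref. [10] treats its counterpart in message passing. Here $D_a$, $C_a$ and $J_a$ are the power spectra of $\xi_a$, of $\phi_a$, and of an arbitrary stationary Gaussian input. They are taken as densities with respect to a common measure. We assume that each $G_a$ is integrable and that Eq. (3) holds in each population, with $\xi_a$ in place of $\sqrt\kappa\,\xi$. Let $F_a$ be the spectrum of the memory term.

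**Theorem 5** (Appendix F). *At almost every frequency,*

$$F_a\le\gamma^2\pi_aD_a,\qquad\pi_a=\sum_{b:\,D_b>0}p_b\frac{S_{ba}C_a}{D_b},\qquad\sum_ap_a\pi_a\le1.\tag{11}$$

*For the directed configuration model, $S_{ab}=g^2\kappa_a^{\rm in}\kappa_b^{\rm out}$, with $|\phi|\le1$,*

$$\frac{\text{power of the self-feedback of }a}{\text{power of }\xi_a}\le\frac{\gamma^2\kappa_a^{\rm out}}Q,\qquad Q=\sum_bp_b\kappa_b^{\rm out}\langle\phi_b^2\rangle.\tag{12}$$

The quantity $\pi_a$ adds up the shares that one neuron contributes to the inputs of its targets. Strong self-feedback thus requires a large influence on other neurons. A large in-degree cannot substitute for it.

## VII. DISCUSSION

### A. Consequences for cortical data

Reference [1] fits $\gamma=0.35$ to mouse visual cortex. At this value, in any positive stationary state:

- at most 4.5% of the neurons have $r_k\ge1$;
- spectra lie within root-mean-square distance 0.175 of a common spectrum;
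- the standard deviation of $\ln\theta_k$ is at most 0.7.

A reliably measured violation, for the variable $x$, could not be repaired by changing the gain or the degree distribution. It would call for stronger reciprocity or another mechanism. Equation (12) adds a test that the undirected model cannot express: neurons with many inputs and few outputs should have weak self-feedback.

### B. Relation to prior theory

The ingredients of the proof have precedents. In homogeneous networks, the condition $g|\hat G(\omega)|\le1$ is implicit in the spherical model of Crisanti and Sompolinsky [7]. It is also implicit in the covariance formulas of Clark, Abbott and Litwin-Kumar [8], who use the Furutsu–Novikov identity, our Eq. (3). For Hermitian random matrices, Ajanki, Erdős and Krüger [9] bound the mean square of the diagonal resolvent independently of the variance profile, a linear analogue of Eq. (5). Sherf et al. [6] separate the spectrum of a neuron into Gaussian, memory and cross terms.

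We are not aware of an earlier bound, uniform over degree distributions, on the feedback or timescale diversity of nonlinear networks.

### C. Limitations and future directions

We have not proved that stationary solutions exist in the chaotic phase. The finite-recording statements do not need them. Our examples use external input, so optimality among spontaneous chaotic states remains open, as does the logarithmic gap between Eq. (8) and Theorem 4.

Theorem 2(b) concerns integral timescales. It does not transfer to half-widths, which are unstable when the autocorrelation has a plateau near $1/2$. Finally, Theorem 2 uses the fact that all neurons sample the same input spectrum. With degree correlations or modules, only Theorem 5 applies.

## APPENDIX A: EXISTENCE AND POSITIVITY

The pathwise response $R_k(t,s)=\delta x_k(t)/\delta h(s)$ solves the Volterra equation

$$R_k=L+\gamma g^2\kappa\,L\,G\,\phi_k'\,R_k,\qquad G_k(t,s)=\langle\phi_k'(t)R_k(t,s)\rangle,\tag{A1}$$

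where products denote composition of causal kernels.

We also use the Gaussian covariance identity [11]. Let $Z$ be centered Gaussian with covariance $\Sigma$, and let $Z'$ be an independent copy. For continuously differentiable Lipschitz functionals,

$$\operatorname{Cov}(F_1(Z),F_2(Z))=\int_0^1\Big\langle DF_1(Z)\cdot\Sigma\,DF_2\big(uZ+\sqrt{1-u^2}Z'\big)\Big\rangle du.\tag{A2}$$

**Existence.** Fix a horizon $H$ and let $\lambda=4g^2\kappa_{\max}H$. Consider continuous pairs $(C,G)$ with $C$ positive semidefinite, $|C|\le1$ and $|G(t,s)|\le2e^{\lambda(t-s)}$. Solve Eq. (1) with $C_\xi=g^2C+C_I$, and map the pair to $(\mathbb E[\kappa\langle\phi_k\phi_k\rangle],\mathbb E[\kappa G_k])$.

By Eq. (A1), $n=\sup e^{-\lambda(t-s)}|R_k(t,s)|$ satisfies $n\le1+n/2$. So the map preserves this closed convex set. Its image is equicontinuous, because $\langle\dot x_k^2\rangle$ is uniformly bounded and $R_k$ is uniformly Lipschitz in both times.

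The map is also continuous. Uniform convergence of covariances gives weak convergence of $\xi$ in $L^2[0,H]$, and $x_k$ and $R_k$ depend continuously on $(\xi,G)$. Schauder's theorem gives a solution.

**Positivity of the response.** Suppose that $G\ge0$ at all lags up to $l$, which holds for $l=0$. Equation (A1) gives $R_k\ge e^{-H}$ at these lags. Since $R_k$ is Lipschitz with a deterministic constant, it stays positive up to lag $l+\epsilon$, with $\epsilon>0$ independent of $l$. Hence $G\ge0$ up to that lag. By iteration, $R_k\ge L$ and $G_k\ge0$ everywhere.

**Positivity of the correlations.** By symmetry $\langle\phi_k\rangle=0$. The derivatives of $\phi_k(t)$ with respect to $\zeta$ and $\xi$ are nonnegative and bounded. As in Pitt's theorem [12], Eqs. (2) and (A2) bound the negative part of $C_\xi$:

$$C_\xi^-(t,s)\le\text{const}\cdot\int_0^t\!\!\int_0^sC_\xi^-(u,v)\,dv\,du.$$

Iterating this inequality gives $C_\xi^-=0$. ∎

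## APPENDIX B: PROOF OF THE SUM RULE

We work in the Hilbert space of functions of the degree and the noise, with $\|u\|^2=\mathbb E\langle u^2\rangle$. Let $\Pi$ be the orthogonal projection onto the closed linear span of the variables $\xi(t)$. Elements of this span do not depend on the degree. Define

$$\psi_k=g\sqrt\kappa\,\phi_k,\qquad(Mf)(ds)=g\Big[\int f(dt)\,G(t,s)\Big]ds.$$

The mean-field equations give three relations:

$$\|\psi(f)\|\le\|\xi(f)\|,\qquad\Pi\psi(f)=\xi(Mf),\qquad b(f)=\gamma\,\psi(Mf).\tag{B1}$$

The first follows from Eq. (2), since $C_I$ is positive semidefinite. It is an equality when $C_I=0$. For the second, take $z$ in the range of $\Pi$, multiply Eq. (3) by $g\sqrt\kappa$, and average over degrees. This gives $\mathbb E\langle\psi_k(f)z\rangle=\langle\xi(Mf)z\rangle$. The third is Eq. (4).

Therefore

$$\|b(f)\|\le|\gamma|\,\|\xi(Mf)\|=|\gamma|\,\|\Pi\psi(f)\|\le|\gamma|\,\|\xi(f)\|,\tag{B2}$$

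which is Eq. (5). The relations (B1) also give $\Pi b(f)=\gamma\,\xi(M^2f)$.

In a stationary state, let $S_\xi$ be the spectral measure of $\xi$ and let $m=g\hat G$. Then

$$\|\xi(M^nf)\|^2=\int|m|^{2n}|\hat f|^2\,dS_\xi.$$

Cauchy–Schwarz gives $\|\xi(Mf)\|^2\le\|\xi(f)\|\,\|\xi(M^2f)\|$. Since $\Pi b(f)$ is the population average of the projections of the variables $b_k(f)$,

$$|\gamma|\,\|\xi(M^2f)\|=\|\Pi b(f)\|\le\mathbb E\big[\langle b_k(f)^2\rangle^{1/2}\big].$$

Combining these two bounds with the first inequality in (B2) proves Eq. (6).

Finally, take $b_*=\Pi b$. By Pythagoras' theorem,

$$\|b(f)-b_*(f)\|^2\le\gamma^2\int|m|^2(1-|m|^2)|\hat f|^2\,dS_\xi\le\frac{\gamma^2}4\|\xi(f)\|^2,$$

which is Eq. (7). ∎

## APPENDIX C: FROM FEEDBACK TO TIMESCALES

Let $y_*=y+Lb_*$ in a stationary state and $y_*=y$ otherwise. Apply Theorem 1 to the measure obtained by composing $f$ with $L$. Since the $\zeta$ term can only increase $\|y(f)\|$,

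$$\|X(f)-y_*(f)\|\le\Delta\|y(f)\|,\qquad\|X(f)\|,\ \|y_*(f)\|\le(1+\gamma)\|y(f)\|.\tag{C1}$$

For a positive solution, Eq. (3) gives $\langle\phi_k(t)y(s)\rangle\ge0$, and hence $\langle(Lb_k)(t)\,y(s)\rangle\ge0$. For $f\ge0$ it follows that

$$\langle X_k(f)y(f)\rangle\ge\langle y(f)^2\rangle.\tag{C2}$$

The same holds with $y_*$ in place of $X_k$, by averaging over degrees.

Let $\mathcal A$ be the moving average of length $T$. Set $|u|_1=|u|$ and $|u|_2=|\mathcal Au|$. Both squared norms are integrals of $\langle u(f)^2\rangle$ over nonnegative measures $f$. Define $A_j=|X_k|_j/|y|_j$ and $c_j=|y_*|_j/|y|_j$. Equations (C1)–(C2) give

$$A_j\ge1,\quad1\le c_j\le1+\gamma,\quad\mathbb E(A_j-c_j)^2\le\Delta^2,\quad\mathbb EA_j^2\le(1+\gamma)^2.\tag{C3}$$

Also $q_k/q=A_2^2/A_1^2$.

**Part (a).** Let $u,v$ be unit vectors at angle $\alpha$. The operator $uu^*-vv^*$ has eigenvalues $\pm\sin\alpha$, so $|(u,Pu)-(v,Pv)|\le\sin\alpha$ for every orthogonal projection $P$. Take for $P$ the spectral projections of the time shift, and let $\nu_*$ be the spectrum of $y_*$. Then

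$$d(\nu_k,\nu_*)\le|X_k-y_*|/|y_*|.\tag{C4}$$

Equation (C1) and $|y_*|\ge|y|$ prove the claim.

**Part (b).** We have $\ln\theta_k=\text{const}+2\ln A_2-2\ln A_1$. The logarithm is 1-Lipschitz on $[1,\infty)$, so $\operatorname{std}(\ln A_j)\le\Delta$. This gives the first bound. Next, Eq. (C3) gives

$$\mathbb E[q_k/q]\le\mathbb EA_2^2\le(1+\gamma)^2,\qquad\mathbb E[q/q_k]\le\mathbb EA_1^2\le(1+\gamma)^2.$$

These prove the second bound and the last statement of the theorem.

**Part (c).** If $\tau_k\ge T$, then $q_k\ge1/2$. Split the identity into the nonnegative operators $\mathcal A^*\mathcal A$ and $1-\mathcal A^*\mathcal A$, and apply Cauchy–Schwarz to each. With Eq. (C2),

$$|y|^2\le(X_k,y)\le|X_k|\,|y|\big(\sqrt{q_kq}+\sqrt{1-q_k}\big).$$

Consequently

$$A_2=A_1\sqrt{q_k/q}\ge\frac1{q+\sqrt{q(1-q_k)/q_k}}\ge\frac1{q+\sqrt q}\ge q^{-1/2}-1.$$

Thus $A_2-c_2\ge q^{-1/2}-3$. Chebyshev's inequality and Eq. (C3) give Eq. (8). ∎

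**Proof of the Corollary.** Choose $f(dt)=e^t\mathbf 1_{t\le0}\,dt$, so that $\xi(f)=y(0)$, and put $v_k=\langle\psi_k(f)^2\rangle^{1/2}/|y|$. Equation (C4) with $y$ in place of $y_*$, together with Eq. (B2), gives

$$\mathbb E\,d(\nu_k,\nu_y)^2\le\gamma^2(\mathbb Ev_k)^2.$$

We have $\mathbb Ev_k^2\le1$. Since $|\tanh x|\le|x|$, we also have $v_k\le g\kappa A_1$, with $\mathbb EA_1^2\le4$. Splitting at $2g\kappa=1$ and applying Cauchy–Schwarz to each part yields

$$\mathbb Ev_k\le\sqrt{\mathbb E[4g^2\kappa^2;\,2g\kappa\le1]}+\sqrt{\Pr(2g\kappa>1)}.$$

Squaring proves Eq. (9). The lognormal estimate follows from $\min(1,u^2)\le\sqrt u$ and $\mathbb E\sqrt\kappa=e^{-\sigma^2/8}$. ∎

## APPENDIX D: WEAKLY DRIVEN NETWORKS

### 1. Linear solution

Let $\ell$ take finitely many positive values, with $\mathbb E\ell^2<\gamma\,\mathbb E\ell$. Assign one degree to each value, and fix the gain, through

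$$a=\mathbb E\frac\ell{1+\ell},\qquad\kappa=\frac\ell{a(1+\ell)},\qquad g^2=\frac{a^2}{\gamma\,\mathbb E\ell}.$$

First take $\phi(x)=x$. Iterate $G_k=L+\gamma g^2\kappa\,L*G*G_k$ and $G=\mathbb E[\kappa G_k]$, starting from zero. The iterates increase to the minimal nonnegative solution $G_k^0,G^0$. Its mass $\chi=\int G^0$ is the smallest root of

$$\chi=\mathbb E\frac\kappa{1-\gamma g^2\kappa\chi}.$$

The value $\chi=\mathbb E\ell/a$ is a root. The right side is convex, and its slope there is $\mathbb E\ell^2/\mathbb E\ell<1$, so this root is the smallest. Hence $\int G_k^0=1+\ell$ and $\gamma g^2\kappa\chi=\ell/(1+\ell)<1$.

The feedback $b_k$ is $\xi$ filtered by $\hat\ell_k=\gamma g^2\kappa\,\hat G^0\hat G_k^0$, and $\hat\ell_k(0)=\ell$. Since $\hat G_k^0=(1+\hat\ell_k)/(1+i\omega)$ and all kernels are nonnegative,

$$|\hat\ell_k(\omega)|\le\frac\ell{1+\omega^2}.\tag{D1}$$

Let $C_I\ge0$ be stationary, integrable and Lipschitz, with spectral density $S_I$. Equation (2) has the solution $S_\xi=S_I/(1-\Gamma)$, where

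$$\Gamma(\omega)=g^2\,\mathbb E\big[\kappa^2|\hat G_k^0(\omega)|^2\big]\le\Gamma(0)=\frac{\mathbb E\ell^2}{\gamma\,\mathbb E\ell}<1.$$

Its Neumann series shows that the covariance $C^0_\xi$ is nonnegative and integrable. The equation $\Gamma(0)=1$ is the critical condition of Ref. [1].

### 2. Passage to tanh units

Multiplying the input by $\varepsilon$ is equivalent to using the transfer function $\tanh(\varepsilon x)/\varepsilon$, whose derivative lies in $[0,1]$. Consider the convex set of continuous stationary pairs $(C_\xi,G)$ with $C_\xi$ positive semidefinite, $0\le C_\xi\le C_\xi^0$ and $0\le G\le G^0$. Give it the topology of uniform and $L^1$ convergence.

For each pair, the single-neuron equation is a contraction on stationary processes in $L^2$ and $L^4$, because $\gamma g^2\kappa\int G<1$. Its solution satisfies $0\le\phi_k'R_k\le G_k^0$. By Eq. (A2), its output covariance lies between zero and that of the linear solution. So the self-consistency map preserves the set. Its image is equicontinuous and dominated by integrable functions that vanish at infinity, and is therefore precompact.

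For continuity, note that convergence of $C_\xi$ implies $L^1$ convergence of the spectral densities, by Scheffé's lemma. Generating the noises from one white noise makes them converge in mean square. Then $x_k$ converges by contraction, and $G_k$ converges by dominated convergence in Eq. (A1). Schauder's theorem gives a positive stationary solution for every $\varepsilon\in(0,1]$.

These bounds are uniform in $\varepsilon$. As $\varepsilon\to0$, we have $\phi_k'\to1$ in probability and $\phi_k-x_k\to0$ in mean square. Every limit point thus solves the linear equations with $G\le G^0$. Minimality gives $G=G^0$, and $\Gamma<1$ gives $C_\xi=C_\xi^0$. Hence $r_k$ and $q_k(T)$ converge to their linear values.

### 3. Proof of Theorem 3

For part (a), take $C_I(t)=e^{-|t|/t_s}$. As $t_s\to\infty$, the spectrum of $\xi$ concentrates at zero, so $r_k\to\ell$ in the linear solution. By the previous subsection, the law of $\ell$ is a limit of attainable laws.

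The set of laws with $\mathbb E(r-\gamma/2)^2\le\gamma^2/4$ is weakly closed, and Theorem 1 shows that it contains all attainable laws. The laws just constructed are dense in it: shrink $r$ slightly toward $\gamma/2$, then replace it by its conditional mean on a fine finite partition.

For part (b), take $\ell_2=\gamma/2$ and $0<\ell_1\ll\gamma$, with equal probabilities. Then $\Gamma\le1/2$. Let $C_I(t)=e^{-|t|}+\beta e^{-|t|/t_s}$, with $\beta$ chosen so that the second term supplies half the variance of $y$. Sending $t_s\to\infty$ and then $T\to\infty$ in the linear solution gives

$$q_k(T)\to\frac{(1+\ell_k)^2}{(1+\ell_k)^2+B_k},\qquad B_k=\int|1+\hat\ell_k|^2\,d\mu.$$

Here $\mu$ is the probability measure with density proportional to $(1+\omega^2)^{-2}/(1-\Gamma)$. It gives mass at least $c$ to $|\omega|\ge1$, so Eq. (D1) implies $B_2\le(1+\ell_2)^2-c\gamma$.

As $\ell_1\to0$, the limiting $q_1$ tends to $1/2$, whereas the limiting $q_2$ is at least $1/2+c\gamma$. Thus $q_2-q_1\ge c\gamma$ for suitable finite parameters, also with tanh units. Since $q_k=\int\operatorname{sinc}^2(\omega T/2)\,d\nu_k$, we get $d(\nu_1,\nu_2)\ge c\gamma$. Also $\ln(\theta_2/\theta_1)\ge c\gamma$. Both claims follow. ∎

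## APPENDIX E: BISTABLE HUBS

Put $H=4T$. Hubs have relative degree and population fraction

$$\kappa_2=\frac{A\ln H}{\gamma^2},\qquad p=\frac1{H\kappa_2}.$$

The other neurons have $\kappa_1=(1-1/H)/(1-p)\le1$. We choose $g$ small, then $A$ large, then $H$ large, all independently of $\gamma$. In this appendix, $c$ and $C$ may depend on $g$, while the constants in $O(\cdot)$ do not. By Lemma 1, solutions exist and are positive.

**Step 1: lower bound on the kernel.** We have $C_I\le C_\xi\le2g^2$, so $c\le\langle y^2\rangle\le2g^2$ and $\langle\dot y^2\rangle\le C$. The sum rule gives $\langle(Lb_1)^2\rangle\le2\langle y^2\rangle$, and hence $\langle x_1^2\rangle\le12g^2$. Using $\tanh'x\ge1-x^2$ and $R_1\ge L$,

$$G(t,s)\ge(1-1/H)(1-12g^2)\,e^{-(t-s)}.\tag{E1}$$

**Step 2: upper bound on the kernel.** Let $u\le s\le t$. From time $s$ on, $R_2(\cdot,u)$ solves the equation of $R_2(\cdot,s)$, with initial value at least $e^{-(s-u)}$ and an extra nonnegative source. Hence $G_2(t,u)\ge e^{-(s-u)}G_2(t,s)$. Equation (3) with $z=y(s)$ now gives

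$$\langle\phi_2(t)y(s)\rangle\ge\sqrt{\kappa_2}\,G_2(t,s)\,\langle y(s)^2\rangle,$$

so $G_2\le C/\sqrt{\kappa_2}$.

Let $\bar R$ solve Eq. (A1) for class 1 with $\phi'$ replaced by 1. Then $0\le R_1\le\bar R$. Let $\mathcal N$ denote the supremum of all row and column integrals of a kernel on $[0,t]$, for $t\le H$. This norm is submultiplicative, and $p\kappa_2H=1$. Therefore

$$\mathcal N(\bar R)\le1+g^2\mathcal N(G)\mathcal N(\bar R),\qquad\mathcal N(G)\le\mathcal N(\bar R)+C/\sqrt{\kappa_2}.$$

Both norms are continuous in $t$ and start at zero. As long as $\mathcal N(G)\le2$, these inequalities give

$$\mathcal N(\bar R),\ \mathcal N(G)\le1+3g^2.\tag{E2}$$

By continuity, Eq. (E2) holds up to time $H$.

**Step 3: the baseline and the low-degree neurons are fast.** Let $Z=\langle(\int_0^H\xi)^2\rangle$. Equations (A2) and (E2), with $C_\xi\ge0$, bound the second moments of $\int_0^H\phi_1$, $\int_0^HX_1$ and $\int_0^Hy$ by $4(Z+g^2)$. Equation (2) then gives

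$$Z\le4g^2(Z+g^2)+g^2p\kappa_2H^2+2g^2H,$$

so $Z\le CH$.

The functions $\rho_y$ and $\rho_1$ are nonnegative by Eq. (A2), and $|X_1|^2\ge|y|^2\ge cH$. Hence their integrals are at most $C$. It follows that $q(T)\le C/T$ and $\tau_1\le C$.

**Step 4: the hubs are slow.** There are $u_0,t_0>0$, depending only on $g$, such that with probability at least $1-g$,

$$|\zeta|\ge2u_0,\qquad\sup_{t\le t_0}|y(t)-\zeta|\le u_0,\qquad\sup_{t\le H}|y(t)|\le C\sqrt{\ln H}.$$

The second condition uses $\langle\int_0^{t_0}|\dot y|\rangle\le Ct_0$. The third follows from a union bound over unit intervals, on each of which $|y(n)|+\int_n^{n+1}|\dot y|$ has uniformly sub-Gaussian tails.

Work on this event, with $\zeta>0$ by symmetry. As long as $X_2\ge u_0/2$, we have $\phi_2\ge1-o(1)$ and $Lb_2\ge0$. For $t\le t_0$ this gives $X_2\ge y\ge u_0$. For $t\ge t_0$, Eq. (E1) gives

$$Lb_2\ge c\gamma\sqrt{\kappa_2}=c\sqrt{A\ln H},$$

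which exceeds $\sup|y|+u_0$ when $A$ is large. Thus $X_2\ge u_0$ throughout the recording.

Set $B=\gamma g^2\sqrt{\kappa_2}$. On the event, Eqs. (E1)–(E2) give

$$\big(1-O(g^2)\big)\big(1-(1+t)e^{-t}\big)\le\frac{Lb_2(t)}B\le1+3g^2.$$

The bound $|Lb_2|\le(1+3g^2)B$ also holds off the event, and $\langle y^2\rangle/B^2\to0$. So $X_2/B-\operatorname{sgn}\zeta$ has mean square $O(g)+o(1)$, averaged over the recording. For $0\le\tau\le T$,

$$\rho_2(\tau)\ge1-\tau/H-O(\sqrt g)-o(1)>1/2.$$

Hence $T\le\tau_2\le4T$, and $p\ge c\gamma^2/(T\ln T)$. The mean half-width is at most $C+4pT\le C'$, and its variance is at least $p(1-p)(T-C)^2$. This proves Theorem 4. ∎

## APPENDIX F: ARBITRARY VARIANCE PROFILES

By Eq. (3), the projection of $\phi_b$ onto the span of $\xi_b$ is $G_b*\xi_b$. The remainder is orthogonal to $\xi_b$ at all lags, so $|\hat G_b|^2D_b\le C_b$.

At a frequency where $C_a=0$, we have $F_a=0$. Otherwise, every $b$ with $V_{ab}\ne0$ has $S_{ba}>0$, and hence $D_b>0$. Cauchy–Schwarz gives

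$$F_a=C_a\Big|\sum_bp_bV_{ab}\hat G_b\Big|^2\le\gamma^2\Big(\sum_bp_bS_{ab}C_b\Big)\Big(\sum_{b:\,D_b>0}p_b\frac{S_{ba}C_a}{D_b}\Big)\le\gamma^2D_a\pi_a.\tag{F1}$$

Exchanging the sums,

$$\sum_ap_a\pi_a=\sum_{b:\,D_b>0}p_b\,\frac{\sum_ap_aS_{ba}C_a}{D_b}\le1.$$

For the directed configuration model, let $\bar C=\sum_bp_b\kappa_b^{\rm out}C_b$, so that $D_b\ge g^2\kappa_b^{\rm in}\bar C$. The middle expression in Eq. (F1) is then at most $\gamma^2g^2\kappa_a^{\rm in}\kappa_a^{\rm out}C_a$. Integrating over frequency, the feedback has power at most $\gamma^2g^2\kappa_a^{\rm in}\kappa_a^{\rm out}$, whereas $\xi_a$ has power at least $g^2\kappa_a^{\rm in}Q$. This proves Eq. (12). ∎
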